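\documentclass[10pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\title{On a short existence and uniqueness proof for low-rank Riccati approximations with poles in the right half plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \cite{BerF23}, Bertram and Fa\ss bender characterize the Riccati ADI approximations for the equation $0=\cR(X):=A^*X+XA+C^*C-XBB^*X$, $C\in\C^{p\times n}$, by a rank condition. Let the $jp$ columns of $Z$ span a block rational Krylov subspace generated by $A^*$ and $C^*$, whose $j$ poles lie in the open right half plane and outside the spectrum of $A^*$. Suppose that $[C^*~~Z]$ has full column rank. Then exactly one matrix $ZYZ^*$ of rank $jp$ has a residual of rank $p$, and $Y$ is the positive definite solution of a small Riccati equation. We give a short, self-contained proof of this theorem. A basis of the Krylov subspace is read off from an orthonormal basis of solutions of a differential equation with constant scalar coefficients. In this basis $Y$ is the identity matrix. As a result, the theory of rational Arnoldi decompositions, the definiteness theorem for Lyapunov equations and the controllability argument of the original proof are no longer needed. All block sizes $p$ and repeated poles are treated at once.
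\end{abstract}

\section{Introduction}
We consider the continuous-time algebraic Riccati equation
\begin{equation}\label{eq:care}
0=\cR(X):=A^*X+XA+C^*C-XBB^*X
\end{equation}
with $A\in\C^{n\times n}$, $B\in\C^{n\times m}$ and $C\in\C^{p\times n}$, where $^*$ denotes the conjugate transpose. When $n$ is large and $m,p$ are small, its stabilizing solution is commonly approximated by a product $X_j=ZYZ^*$. The columns of $Z\in\C^{n\times jp}$ span a block rational Krylov subspace with $j$ poles, and $Y$ is a small square matrix.

Several iterations generate such products, among them the quadratic ADI iteration \cite{WonB07}, the Cayley subspace iteration \cite{LinS15} and RADI \cite{BenBKS18}. Started from zero with the same shifts, they have the same iterates \cite[Theorem 2]{BenBKS18}, and the residuals $\cR(X_j)$ have rank at most $p$. The latter was shown for $p=1$ in \cite{LinS15}, and for all $p$ by a step-by-step update in \cite[Proposition 1]{BenBKS18}. Recent work \cite{Zul26} extends the residual formula to more general Riccati equations, using Sylvester and Lyapunov equations satisfied by the recursively computed factors. All these results concern the output of a particular recursion.

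This note builds on \cite{BerF23} and its predecessor \cite{BerF20}, where the approximation is characterized without any recursion. By \cite[Theorem 4.1]{BerF23}, if the poles lie in the open right half plane and $[C^*~~Z]$ has full column rank, then there is exactly one $X_j=ZYZ^*$ of rank $jp$ with $\rank\cR(X_j)=p$. The proof has three parts.
\begin{enumerate}
\item[(i)] A rational Arnoldi decomposition is obtained from the theory in \cite{BerG15,ElsG20} and is transformed to a normal form.
\item[(ii)] A small Lyapunov equation is shown to have a positive definite solution. This uses solvability and definiteness theorems from \cite{LanR95}, together with a controllability property that is verified by an eigenvector test. The inverse of this solution solves a small Riccati equation.
\item[(iii)] A calculation relates the small Riccati equation to the rank of the residual.
\end{enumerate}
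Parts (i) and (ii) are carried out for $p=1$, and the changes for $p>1$ are then indicated.

We keep the calculation (iii) and replace (i) and (ii) by one construction, which is the same for every $p$. Let $q$ be the polynomial whose roots are the poles. We label the vectors of the Krylov subspace by the solutions $f$ of $q(d/dt)f=0$ and orthonormalize these functions. The decomposition required in (i) is then a differential equation evaluated at $t=0$. The fundamental theorem of calculus shows that the small Riccati equation is solved by $Y=I$, so there is nothing to prove about definiteness. Apart from linear algebra, we use only the description of the solutions of a linear differential equation with constant coefficients.

The closest antecedent of this construction is the work of Massoudi, Opmeer and Reis \cite{MasOR16}. They identify the iterate with the optimal cost of a control problem projected onto a space of exponential polynomials, and they use this to analyze convergence. The function space and the inner product below are counterparts of theirs. For $B=0$, the description of ADI through a small Lyapunov equation is due to Wolf and Panzer \cite{WolP16}. Our contribution is to use the function space to prove the characterization in \cite{BerF23}.

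Section \ref{sec:aux} introduces the Krylov subspace and constructs the basis. The theorem is stated and proved in Section \ref{sec:main}, which ends with a description of the Hermitian approximations of lower rank. Concluding remarks are given in Section \ref{sec:concl}.

\section{Preliminaries and an Auxiliary Result}\label{sec:aux}
Throughout, $q$ is a monic polynomial of degree $j\geq1$. Its roots, called poles, lie in the open right half plane $\C_+$ and are not eigenvalues of $A^*$. They may be repeated. The associated block rational Krylov subspace is
\begin{equation}\label{eq:K}
\cK=q(A^*)^{-1}\range\,[\,C^*~~A^*C^*~~\cdots~~(A^*)^{j-1}C^*\,]\subseteq\C^n .
\end{equation}
Nothing else is assumed about $A$, and $B$ is arbitrary.

\begin{lemma}\label{lem:basis}
There are $Z\in\C^{n\times jp}$ with $\range Z=\cK$, $h\in\C^{p\times jp}$ and $H\in\C^{jp\times jp}$ such that $q(H)=0$ and
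\begin{align}
A^*Z&=C^*h+ZH,\label{eq:dec}\\
H+H^*&=h^*h+Z^*BB^*Z.\label{eq:norm}
\end{align}
\end{lemma}

\begin{proof}
Let $D=d/dt$, and let $\cF$ be the space of solutions $f\colon(-\infty,0]\to\C^p$ of $q(D)f=0$. It has dimension $jp$ and is mapped into itself by $D$. As the roots of $q$ lie in $\C_+$, its elements decay exponentially for $t\to-\infty$. Write
\[
\frac{q(x)-q(y)}{x-y}=\sum_{k=0}^{j-1}x^kr_k(y),
\qquad\text{and set}\qquad
z_f=q(A^*)^{-1}\sum_{k=0}^{j-1}(A^*)^kC^*\,r_k(D)f
\]
for $f\in\cF$. The function $z_f$ depends linearly on $f$, decays exponentially, and satisfies $z_f'=z_{f'}$. Since $A^*$ commutes with $D$,
\begin{equation}\label{eq:ode}
A^*z_f-z_f'=q(A^*)^{-1}\bigl(q(A^*)-q(D)\bigr)C^*f=C^*f .
\end{equation}
The initial values $f(0),\dots,f^{(j-1)}(0)$ can be prescribed freely. So can the $j$ vectors $(r_k(D)f)(0)$, because $r_k$ is monic of degree $j-1-k$. Hence $f\mapsto z_f(0)$ maps $\cF$ onto $\cK$.

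Choose a basis $f_1,\dots,f_{jp}$ of $\cF$ that is orthonormal for the inner product
\begin{equation}\label{eq:ip}
\langle f,g\rangle=\int_{-\infty}^0\bigl(f^*g+z_f^*BB^*z_g\bigr)\,dt .
\end{equation}
This form is positive definite because of its first term. Let $Z$ and $h$ have the columns $z_{f_k}(0)$ and $f_k(0)$, respectively. Let $H$ be the matrix of $D$ in this basis, that is, $f_k'=\sum_if_iH_{ik}$. Then $\range Z=\cK$ and $q(H)=0$, and \eqref{eq:dec} is \eqref{eq:ode} for $f=f_1,\dots,f_{jp}$ at $t=0$. Finally, $H_{ik}=\langle f_i,f_k'\rangle$, so
\[
(H+H^*)_{ik}=\langle f_i,f_k'\rangle+\langle f_i',f_k\rangle
=\int_{-\infty}^0\bigl(f_i^*f_k+z_{f_i}^*BB^*z_{f_k}\bigr)'\,dt
=(h^*h+Z^*BB^*Z)_{ik}.\qedhere
\]
\end{proof}

\section{Main Result}\label{sec:main}
We now return to the residual of \eqref{eq:care}. Let $Z,h,H$ be any matrices of the above sizes that satisfy \eqref{eq:dec}, and define
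\begin{equation}\label{eq:rho}
\rho(Y)=HY+YH^*-Y(h^*h+Z^*BB^*Z)Y,\qquad Y\in\C^{jp\times jp}.
\end{equation}
As in \cite[Section 4]{BerF23}, we substitute \eqref{eq:dec} into the residual and complete the square:
\begin{align}
\cR(ZYZ^*)&=C^*C+C^*hYZ^*+ZYh^*C+Z\,(HY+YH^*-YZ^*BB^*ZY)\,Z^*\nonumber\\
&=[\,C^*+ZYh^*~~Z\,]\begin{bmatrix}I_p&0\\0&\rho(Y)\end{bmatrix}[\,C^*+ZY^*h^*~~Z\,]^* .\label{eq:square}
\end{align}
The two bracketed outer factors arise from $[C^*~~Z]$ by elementary column operations. Thus, if $[C^*~~Z]$ has full column rank, then
\begin{equation}\label{eq:rank}
\rank\cR(ZYZ^*)=p+\rank\rho(Y).
\end{equation}
Together with Lemma \ref{lem:basis}, this yields the theorem of Bertram and Fa\ss bender.

\begin{theorem}[{\cite[Theorem 4.1]{BerF23}}]\label{thm:main}
Let $q$ be a monic polynomial of degree $j\ge1$ whose roots lie in $\C_+$ and are not eigenvalues of $A^*$. Let the columns of $Z\in\C^{n\times jp}$ span the space $\cK$ in \eqref{eq:K}, and let $[C^*~~Z]$ have full column rank. Then the following statements hold.
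\begin{enumerate}
\item[(a)] There are unique matrices $h$ and $H$ satisfying \eqref{eq:dec}.
\item[(b)] The Riccati equation $\rho(Y)=0$ has exactly one nonsingular solution $Y_j$, and $Y_j$ is Hermitian positive definite.
\item[(c)] Among all matrices $ZYZ^*$ of rank $jp$ with $Y\in\C^{jp\times jp}$, the matrix $X_j=ZY_jZ^*$ is the only one whose residual has rank $p$. Its residual is $\cR(X_j)=R_jR_j^*$ with $R_j=C^*+ZY_jh^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $Z_0,h_0,H_0$ be the matrices of Lemma \ref{lem:basis}. Then $Z=Z_0T$ with $T$ nonsingular, and \eqref{eq:dec} holds with $h=h_0T$ and $H=T^{-1}H_0T$. These matrices are unique because $[C^*~~Z]$ has full column rank.

(b) If $\rho_0$ is the map \eqref{eq:rho} for $Z_0,h_0,H_0$, then $T\rho(Y)T^*=\rho_0(TYT^*)$. We may therefore assume $Z=Z_0$. By \eqref{eq:norm},
\begin{equation}\label{eq:rho0}
\rho(Y)=HY+YH^*-Y(H+H^*)Y,
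\end{equation}
so $Y=I$ is a positive definite solution. Let $Y$ be any nonsingular solution and put $N=Y^{-1}-I$. Then
\[
0=Y^{-1}\rho(Y)Y^{-1}=NH+H^*N,\qquad\text{and hence}\qquad q(-H^*)N=Nq(H)=0 .
\]
The eigenvalues of $H$ are roots of $q$, so those of $-H^*$ lie in the open left half plane. Thus $q(-H^*)$ is nonsingular, and $N=0$.

(c) The matrix $ZYZ^*$ has rank $jp$ if and only if $Y$ is nonsingular. The assertion now follows from (b), \eqref{eq:rank} and \eqref{eq:square}.
\end{proof}

The proof is complete. The rest of this section consists of comments and one consequence.

\begin{remark}\label{rem:hyp}
In \cite{BerF23} the matrices $Z,h,H$ are called $Z_j,h_j,\underline H_{-j}$, and it is a hypothesis that \eqref{eq:dec} is a block rational Arnoldi decomposition. By definition, this includes the full column rank of $[C^*~~Z]$ and the absence of poles from the spectrum of $A^*$. So Theorem \ref{thm:main} assumes nothing more. It does not need the Hessenberg structure of the decomposition or a stabilizing solution of \eqref{eq:care}, and the competitors $Y$ in (c) need not be Hermitian.

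Full column rank of $Z$ alone would not suffice. If $p=j=1$ and $A^*C^*=\lambda C^*$ with $C\neq0$, then $\cK=\range C^*$ and
\[
\cR(yC^*C)=\bigl(1+2y\operatorname{Re}\lambda-y^2\,CBB^*C^*\bigr)\,C^*C .
\]
This matrix has rank one for all but at most two values of $y$.
\end{remark}

\begin{remark}
Suppose the basis of $\cF$ in Lemma \ref{lem:basis} is not orthonormal, and let $G$ be its Gram matrix for \eqref{eq:ip}. The last line of that proof then gives $GH+H^*G=h^*h+Z^*BB^*Z$. This is the Lyapunov equation of \cite{BerF23}, and $G=Y_j^{-1}$ is the usual integral representation of its solution. If one starts from an abstract decomposition \eqref{eq:dec}, the definiteness of this integral is a controllability statement that has to be proved. If one starts from the functions $f$, it only says that $\int_{-\infty}^0 f^*f\,dt>0$ for $f\neq0$.
\end{remark}

\subsection{Approximations of lower rank}
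Singular matrices $Y$ can also give a residual of rank $p$ \cite[Remark 4.2]{BerF23}. In the basis of Lemma \ref{lem:basis} the Hermitian ones are easy to list. The result is an instance of the classical correspondence between solutions of Riccati equations and invariant subspaces \cite{Wil71,LanR95}.

\begin{corollary}\label{cor:lower}
Let $Z,h,H$ be as in Lemma \ref{lem:basis}, let $[C^*~~Z]$ have full column rank, and let $Y$ be Hermitian. Then $\cR(ZYZ^*)$ has rank $p$ if and only if $Y$ is the orthogonal projector onto an $H$-invariant subspace.
\end{corollary}

\begin{proof}
By \eqref{eq:rank}, the rank is $p$ if and only if $\rho(Y)=0$. By \eqref{eq:rho0},
\[
\rho(Y)=(I-Y)HY+YH^*(I-Y),
\]
which vanishes for every such projector. Conversely, let $\rho(Y)=0$ and $Y\neq0$. Write $Y=UY_1U^*$ with $U^*U=I$ and $Y_1$ nonsingular. Since $HY=Y((H+H^*)Y-H^*)$, the range of $Y$ is $H$-invariant. Thus $HU=UH_1$ with $H_1=U^*HU$, and $q(H_1)=0$. The equation $U^*\rho(Y)U=0$ reads
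\[
H_1Y_1+Y_1H_1^*-Y_1(H_1+H_1^*)Y_1=0 .
\]
The uniqueness argument for Theorem \ref{thm:main}(b), applied to $H_1$, gives $Y_1=I$.
\end{proof}

For $p=1$ and distinct poles, $H$ has $j$ distinct eigenvalues and hence exactly $2^j$ invariant subspaces. So in this case, under the rank assumption of Corollary \ref{cor:lower}, the $2^j$ approximations obtained from subsets of the poles in \cite[Remark 3.1]{BerF20} are the only Hermitian matrices $ZYZ^*$ with a residual of rank one.

\section{Concluding Remarks}\label{sec:concl}
For poles in $\C_+$ and $[C^*~~Z]$ of full column rank, we have derived the existence and uniqueness theorem of \cite{BerF23} from a single choice of basis, in which the small Riccati equation is solved by the identity matrix. The basis is a tool for the proof and is not proposed as a numerical method. The half plane condition is what makes the integral \eqref{eq:ip} converge. The preprint \cite{BerF20} also treats certain pole sets outside $\C_+$, for which $Y_j$ need not be positive definite; that case is not part of \cite[Theorem 4.1]{BerF23} and is not covered here.

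\begin{thebibliography}{99}

\bibitem{BenBKS18}
P.~Benner, Z.~Bujanovi\'c, P.~K\"urschner, and J.~Saak.
RADI: a low-rank ADI-type algorithm for large scale algebraic Riccati equations.
\emph{Numer. Math.}, 138:301--330, 2018.

\bibitem{BerG15}
M.~Berljafa and S.~G\"uttel.
Generalized rational Krylov decompositions with an application to rational approximation.
\emph{SIAM J. Matrix Anal. Appl.}, 36:894--916, 2015.

\bibitem{BerF20}
C.~Bertram and H.~Fa\ss bender.
Riccati ADI: Existence, uniqueness and new iterative methods.
arXiv:2004.11212, 2020.

\bibitem{BerF23}
C.~Bertram and H.~Fa\ss bender.
On a family of low-rank algorithms for large-scale algebraic Riccati equations.
arXiv:2304.01624, 2023.

\bibitem{ElsG20}
S.~Elsworth and S.~G\"uttel.
The block rational Arnoldi method.
\emph{SIAM J. Matrix Anal. Appl.}, 41:365--388, 2020.

\bibitem{LanR95}
P.~Lancaster and L.~Rodman.
\emph{Algebraic Riccati Equations}.
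Oxford University Press, 1995.

\bibitem{LinS15}
Y.~Lin and V.~Simoncini.
A new subspace iteration method for the algebraic Riccati equation.
\emph{Numer. Linear Algebra Appl.}, 22:26--47, 2015.

\bibitem{MasOR16}
A.~Massoudi, M.~R. Opmeer, and T.~Reis.
Analysis of an iteration method for the algebraic Riccati equation.
\emph{SIAM J. Matrix Anal. Appl.}, 37:624--648, 2016.

\bibitem{Wil71}
J.~C. Willems.
Least squares stationary optimal control and the algebraic Riccati equation.
\emph{IEEE Trans. Automat. Control}, 16:621--634, 1971.

\bibitem{WolP16}
T.~Wolf and H.~K.~F. Panzer.
The ADI iteration for Lyapunov equations implicitly performs $\mathcal H_2$ pseudo-optimal model order reduction.
\emph{Internat. J. Control}, 89:481--493, 2016.

\bibitem{WonB07}
N.~Wong and V.~Balakrishnan.
Fast positive-real balanced truncation via quadratic alternating direction implicit iteration.
\emph{IEEE Trans. Comput.-Aided Design Integr. Circuits Syst.}, 26:1725--1731, 2007.

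\bibitem{Zul26}
U.~Zulfiqar.
G-RADI: A low-rank ADI algorithm for general-form large-scale continuous-time algebraic Riccati equations.
arXiv:2604.06556, 2026.

\end{thebibliography}

\end{document}
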